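# Limit Sets of Fictitious Play and Sampled Fictitious Play in Games with Identical Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask which sets can be the set of limit points of the beliefs generated by fictitious play, or by its sampled version, in a finite game with identical payoffs. Such a set is known to be a continuum, i.e., nonempty, compact and connected. In the first part of the paper we show that, up to affine equivalence, there is no further restriction. For each dimension we construct a one-parameter family of three-player games in which fictitious play, started from a specified profile, never encounters a tie, and has as its limit set an affine copy of any prescribed continuum of that Euclidean space. The same holds with high probability for sampled fictitious play with sample sizes $\lceil Ct^\beta\rceil$, provided that $\beta>4$ and $C$ is large. In the second part we treat all $C>0$ and $\beta>1/2$. We show that sampled fictitious play in a game with *arbitrary* payoffs can be reproduced, up to small errors, inside a larger game with identical payoffs. As a result, for any continuum in a cube there is a game and an initial profile for which, with high probability and under every tie-breaking rule, the beliefs averaged over designated groups of players have a limit set as close as desired to that continuum.

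## 1 Introduction

In this paper we study the limit points of fictitious play when it is used as a heuristic for the problem

$$\max\{u(y): y=(y^1,\dots,y^n)\in\mathcal Y^1\times\dots\times\mathcal Y^n\},$$

in which the sets $\mathcal Y^i$ are finite and each variable is treated as a player with payoff $u$. In fictitious play (Brown, 1951; Robinson, 1951) the players repeatedly choose best replies to the empirical frequencies of each other's past choices, called the beliefs. Monderer and Shapley (1996) proved that with identical payoffs the beliefs approach the set of equilibria. Lambert, Epelman and Smith (2005) proved that this remains true, with probability 1, when the replies at iteration $t$ are computed from a sample of size $\lceil Ct^\beta\rceil$, where $C>0$ and $\beta>1/2$.

Approaching a set is weaker than converging to a point, and the difference matters when deciding when to stop. With this in mind, Lambert, Epelman and Smith showed that the limit points form a connected set, which is either a single point or a perfect set. They deduced convergence to a point when the equilibrium set has finitely many accumulation points. Their argument uses only the fact that beliefs are running averages. It makes no use of best replies or of the common payoff, and one might expect these to exclude much more. This leads to our question: *which connected sets actually occur?* If ties may be broken at will, the game $u\equiv0$ gives a trivial answer. We therefore consider only behavior that does not depend on tie-breaking.

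Our answer has two parts. In the first part we show that connectedness is the whole truth. Every continuum in a Euclidean space is, up to an injective affine map, the limit set of a fictitious play process without ties in a three-player game with identical payoffs (Theorem 5). The limit set can thus be a circle, a Sierpiński carpet, or a pseudo-arc, which contains no arc at all. The size of the game depends only on the dimension, and the continuum is selected by one real parameter in the payoffs. The result extends, with high probability, to the sampled algorithm when $\beta>4$ and $C$ is large.

That construction needs accurate replies, so one might hope that the noise of smaller samples restores convergence. In the second part we show that the noise can itself keep the beliefs moving. A term of mean zero in the common payoff creates no incentive, but a player who maximizes a sample mean is drawn to the strategies whose payoffs have the largest *variance*. Unlike the means, the variances faced by different players need not come from a common function. For any $C>0$ and $\beta>1/2$, we use this to embed sampled fictitious play of an arbitrary game, up to small errors, in a game with identical payoffs (Theorem 7). We then approximate any continuum in a cube, with high probability, by the limit set of suitable averages of the beliefs (Theorem 9). Here the game depends on the continuum, the accuracy and the sample sizes.

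All of our games are run from a specified initial profile, and all have infinitely many equilibria. The latter is unavoidable by the result quoted above. It means that the games are not generic, since almost all games with identical payoffs have finitely many equilibria (Swenson, Murray and Kar, 2020).

Cycling of beliefs away from equilibrium has been known since Shapley (1964). The closest work on motion *within* the solution set concerns other classes of problems. Moon (2026) gives conditions on a zero-sum game under which fictitious play fails to converge to a point for every tie-breaking rule. Bolte, Combettes and Pauwels (2022) construct smooth convex functions on which the iterates of the related Frank–Wolfe method do not converge. We know of no earlier description of the possible limit sets, and no earlier example of this behavior for the sampled algorithm.

Several ingredients have precedents. Persistent miscoordination of symmetric players appears in Fudenberg and Kreps (1993) and Foster and Young (1998), and greedy play against a negative Gram matrix underlies the herding algorithm of Welling (2009). Orponen (1996) simulates general computation in networks with symmetric interactions, and Andrade, Frongillo and Piliouras (2022) do so with replicator dynamics in general matrix games. Hellouin de Menibus and Sablik (2018) use an embedded computation to prescribe connected sets of limit measures of cellular automata. Distortion of incentives by finite samples is studied, in a different model, by Osawa (2026).

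The paper proceeds as follows. Section 2 fixes notation and records preliminary results. Section 3 characterizes the limit sets of fictitious play and ends with a small two-player example. Section 4 treats the sampled algorithm. Section 5 concludes, and two auxiliary proofs are given in the appendix.

## 2 Games in Strategic Form and Limit Sets

Let $\Gamma$ be a finite game with strategy sets $\mathcal Y^1,\dots,\mathcal Y^n$ and common payoff $u$. Let $\Delta$ be the set of mixed strategy profiles, to which $u$ is extended multilinearly. We identify pure profiles with the vertices of $\Delta$, and write $\|\cdot\|$ for the Euclidean norm. The *beliefs* associated with a sequence $(y(t))_{t\ge1}$ of pure profiles are

$$f(t)=\frac1t\sum_{s=1}^t y(s).$$

The *limit set* $\Omega$ is the set of limit points of $(f(t))_{t\ge1}$.

The sequence is a *fictitious play process* if $y^i(t+1)$ maximizes $u(\cdot,f^{-i}(t))$ for all $i$ and $t$. The process has *margin* $\mu(t)>0$ if, for all $i$ and $t$, the strategy $y^i(t+1)$ beats every other strategy of player $i$ by at least $\mu(t)$. There are then no ties, and the process is determined by $y(1)$.

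In a *sampled fictitious play process*, iteration $t$ draws $k_t$ independent profiles $Y_1,\dots,Y_{k_t}$ from the product distribution $f(t)$, and $y^i(t+1)$ maximizes $\sum_q u(\cdot,Y_q^{-i})$. Throughout,

$$k_t=\lceil Ct^\beta\rceil,\qquad C>0,\quad \beta>\tfrac12 .$$

Ties may be broken by any rule, which may depend on the past, on the current sample, and on further randomization. We write $\mathcal F_t$ for the history up to and including the choice of $y(t)$.

A *continuum* is a nonempty compact connected set. The following summarizes the known restrictions.

**Proposition 1 (Monderer and Shapley 1996; Lambert, Epelman and Smith 2005)** *In a finite game with identical payoffs, the limit set of a fictitious play process is a continuum of equilibria. The same holds with probability 1 for a sampled fictitious play process.*

We need two more facts, both proved in the appendix. The first is classical in the study of digit frequencies (see Volkmann, 1958). Let $\Sigma_d$ be the simplex of probability vectors on $\{1,\dots,d\}$.

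**Lemma 2** *For every continuum $A\subset\Sigma_d$ there is a sequence $a_1,a_2,\dots$ in $\{1,\dots,d\}$ with the following property. If $p_i(j)$ is the number of occurrences of $i$ among $a_1,\dots,a_j$, then the set of limit points of $p(j)/j$ is $A$.*

**Lemma 3** *Suppose that $|u|\le U$, that the players have $m$ strategies in total, and that the fictitious play process starting at $y(1)$ has margin $\eta t^{-\gamma}$. Then a sampled fictitious play process starting at $y(1)$ coincides with it at all iterations with probability at least*

$$1-m\sum_{t=1}^\infty\exp\left(-\frac{C\eta^2t^{\beta-2\gamma}}{8U^2}\right).$$

*If $\beta>2\gamma$, this bound tends to 1 as $C\to\infty$.*

## 3 Limit Sets of Fictitious Play

In this section we first show that fictitious play with identical payoffs can execute a program. We then write a program whose running statistics trace out a given continuum.

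### 3.1 Executing a Program

A *machine* consists of a finite directed graph $(V,E)$, with loops and parallel edges allowed, an initial vertex $v_1$, and an initial vector of registers $r_1\in\mathbb R^m$. Each edge $e$ carries a *guard* $\sigma(e)\in\mathbb R^m$ and an *increment* $\tau(e)\in\mathbb R^m$. At a vertex $v$, with registers $r$, the machine follows the edge $e$ leaving $v$ that maximizes $\langle\sigma(e),r\rangle$, and replaces $r$ by $r+\tau(e)$. Its run has *margin* $\eta$ if the chosen edge always beats the other edges leaving $v$ by at least $\eta$.

To turn a machine into a game, we split each edge $e$ at a new vertex, also called $e$, into a first half $(e,1)$ and a second half $(e,2)$. Let

$$\mathcal Y^1=\mathcal Y^2=\{o\}\cup(E\times\{1,2\}),\qquad \mathcal Y^3=\{0,1\},$$

where $o$ is an additional strategy. Let $\chi_v$, $v\in V\cup E$, be orthonormal vectors, and put

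$$\phi(o)=\chi_{v_1},\qquad \phi(e,1)=\chi_e-\chi_{\mathrm{tail}(e)},\qquad \phi(e,2)=\chi_{\mathrm{head}(e)}-\chi_e .$$

Let $B$ be the symmetric matrix with

$$B((e,1),o)=\langle\sigma(e),r_1\rangle,\qquad B((e,1),(e',2))=\langle\sigma(e),\tau(e')\rangle,$$

whose other entries, apart from the transposes of these, are zero. For any $\Lambda\ge2\max|B|+1$, define

$$u(a,b,z)=-\Lambda\langle\phi(a),\phi(b)\rangle+(1-z)B(a,b)+\Lambda z. \tag{1}$$

The first term makes the players walk along the graph. The second evaluates the guards. The third player serves to scale the second term down by a factor of $t$, so that it never overrides the first.

**Lemma 4** *Suppose that the machine has an infinite run $e_1,e_2,\dots$ with margin $\eta\in(0,1]$. Then the fictitious play process of the game (1) starting at $(o,o,0)$ has margin $\eta t^{-2}$. Player 3 plays $1$ at all iterations $t\ge2$, and players 1 and 2 both play*

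$$o,\ (e_1,1),\ (e_1,2),\ (e_2,1),\ (e_2,2),\ \dots$$

**Proof:** For player 3, strategy $1$ beats strategy $0$ by at least 1 against every profile. Hence the belief that he plays $0$ is exactly $1/t$.

Suppose that players 1 and 2 have followed the stated sequence through iteration $t$. They have then traversed a walk from $v_1$ to some $v\in V\cup E$, and the sum $\sum_{s\le t}\phi(y^2(s))$ telescopes to $\chi_v$. Therefore

$$t\,u(a,f^{-1}(t))=-\Lambda\langle\phi(a),\chi_v\rangle+\frac1t\sum_{s=1}^tB(a,y^2(s))+\Lambda(t-1). \tag{2}$$

The first term equals $\Lambda$ if $a$ is a half-edge leaving $v$, and is at most $0$ otherwise. The second is at most $\max|B|$ in absolute value. So in (2) every half-edge leaving $v$ beats every strategy that does not leave $v$ by at least 1.

If $v\in E$, only $(v,2)$ leaves $v$. If $v\in V$, the half-edges leaving $v$ are the $(e,1)$ with $\mathrm{tail}(e)=v$. For these the second term of (2) equals $\langle\sigma(e),r\rangle/t$, where $r$ is the current vector of registers. In both cases player 1 makes the stated choice, with margin at least $\eta t^{-2}$. By symmetry so does player 2, and the lemma follows by induction. ■

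### 3.2 Prescribing the Limit Set

We can now state the main result of this section.

**Theorem 5** *Let $d\ge2$. There exist a three-player strategy space of size $(10d+15)\times(10d+15)\times2$, integer-valued functions $u_0$ and $u_1$ on it, a profile $y(1)$, and an injective affine map $\Phi:\Sigma_d\to\Delta$ with the following property. For every continuum $A\subset\Sigma_d$ there is $\omega\in(0,1)$ such that, in the game with common payoff $u_0+\omega u_1$:*

*(a) the fictitious play process starting at $y(1)$ has no ties, and its limit set is $\Phi(A)$;*

*(b) if $\beta>4$, a sampled fictitious play process starting at $y(1)$ has limit set $\Phi(A)$ with a probability that tends to 1 as $C\to\infty$, uniformly in $A$.*

**Proof:** Let $a_1,a_2,\dots$ be given by Lemma 2. Put $b=4d$ and

$$\omega=\sum_{j=1}^\infty(4a_j-3)\,b^{-j}.$$

Writing $\{\cdot\}$ for the fractional part, we have

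$$a_j-\tfrac34\le d\,\{b^{j-1}\omega\}\le a_j-\tfrac12\qquad\text{for all } j\ge1. \tag{3}$$

Consider the following program. Initially $P=1$, and the registers $p_1,\dots,p_d,h,\nu,X$ are zero. One more register holds the constant 1.

**Step 1:** For $i=1,\dots,d$: while $h<p_i$, increase $h$ by 1; then, while $h>0$, decrease $h$ by 1.

**Step 2:** Increase $\nu$ by 1 and $X$ by $\omega$. If $\nu<P$, go to Step 1.

**Step 3:** While $X>1$, decrease $X$ by 1.

**Step 4:** Increase $p_i$ by 1, where $i-1<dX<i$.

**Step 5:** While $P<b\nu$, increase $P$ by 1. Then go to Step 1.

We represent the program as a machine. Each "while" is a vertex with a loop and an exit edge. Step 2 is a single edge followed by a vertex with two outgoing edges. Step 4 is a vertex with $d$ parallel outgoing edges. This makes $4d+3+2+d+2=5d+7$ edges.

In each two-way test one edge has guard zero. For a test $\alpha<\alpha'$ between integers, the other edge has guard value $2(\alpha'-\alpha)-1$. In Step 3 the loop has guard value $b(X-1)$. In Step 4 the $i$th edge has guard value $2idX-i(i-1)$. This is concave in $i$, and the values for $i+1$ and $i$ differ by $2(dX-i)$, so the maximizer is the required index.

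At all times $X\equiv\nu\omega\pmod 1$. Steps 3–5 are executed exactly when $\nu=b^{j-1}$, $j=1,2,\dots$, and on the $j$th occasion Step 3 leaves $X=\{b^{j-1}\omega\}$. By (3), Step 4 then increases $p_{a_j}$, after which $p$ equals the vector $p(j)$ of Lemma 2. The integer tests have margin at least 1. By (3), the test in Step 3 has margin at least 1 and the choice in Step 4 has margin at least $1/2$. Thus the run has margin $1/2$.

All guards and increments are integer vectors, except that one increment has a coordinate equal to $\omega$. We may therefore take one integer $\Lambda$ for all $\omega\in(0,1)$, and (1) has the form $u_0+\omega u_1$. By Lemma 4, fictitious play from $(o,o,0)$ executes the program with margin $t^{-2}/2$.

It remains to compute the beliefs. Call an execution of Step 1 a *sweep*, and let $\ell_i^+$ and $\ell_i^-$ be the two loops of Step 1 with index $i$. Put $j(\nu)=\lceil\log_b\nu\rceil$ and $p(0)=0$. The $\nu$th sweep traverses each of $\ell_i^\pm$ exactly $p_i(j(\nu))$ times. Moreover,

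$$\sum_{\nu'=1}^{\nu}\|p(j(\nu))-p(j(\nu'))\|_1=\sum_{\nu'=1}^{\nu}\big(j(\nu)-j(\nu')\big)=\sum_{l=0}^{j(\nu)-1}b^l=O(\nu). \tag{4}$$

Consider an iteration $t$ at which exactly $\nu\ge2$ sweeps have been completed, and write $j=j(\nu)$. An incomplete sweep has length $O(\log\nu)$, so by (4) each of $\ell_i^\pm$ has been traversed $\nu p_i(j)+O(\nu)$ times. The loop of Step 3 has been traversed at most $\nu$ times, that of Step 5 at most $b\nu$ times, and every other edge at most $\nu+1$ times. Since $\sum_ip_i(j)=j$ and each edge takes two iterations, $t=4\nu j+O(\nu)$.

For $q\in\Sigma_d$, let $\Phi(q)$ be the profile in which player 3 plays $1$, while players 1 and 2 put probability $q_i/4$ on each of the four halves of $\ell_i^+$ and $\ell_i^-$. The counts above give

$$f(t)=\Phi\big(p(j)/j\big)+O(1/j). \tag{5}$$

As $t\to\infty$, the index $j$ increases through all positive integers. By Lemma 2 the limit set is $\Phi(A)$, which proves (a). Part (b) follows from Lemma 3 with $\gamma=2$, because $u_0+\omega u_1$ is bounded uniformly in $\omega$. ■

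Every continuum in a Euclidean space has an injective affine image in some $\Sigma_d$. Together with Proposition 1, Theorem 5 therefore answers our question for fictitious play: *up to affine equivalence, the limit sets of fictitious play processes without ties in finite games with identical payoffs are exactly the continua in Euclidean spaces.*

### 3.3 A Two-Player Example

The mere failure of convergence requires neither a third player nor an irrational payoff. Consider the common payoff matrix

| | $a$ | $b$ | $c$ | $a'$ | $b'$ | $c'$ | $o$ |
|---|---|---|---|---|---|---|---|
| $a$ | −6 | 6 | 4 | 0 | 0 | 0 | 0 |
| $b$ | 6 | −6 | −2 | 0 | 0 | −6 | −6 |
| $c$ | 4 | −2 | −6 | 0 | −6 | 0 | −5 |
| $a'$ | 0 | 0 | 0 | −6 | 6 | 4 | −1 |
| $b'$ | 0 | 0 | −6 | 6 | −6 | −2 | −1 |
| $c'$ | 0 | −6 | 0 | 4 | −2 | −6 | −4 |
| $o$ | 0 | −6 | −5 | −1 | −1 | −4 | −1 |

**Proposition 6** *The fictitious play process of this game starting at $(o,o)$ has margin $1/t$. Its limit set is the segment on which both players use $\frac\lambda2(a+b)+\frac{1-\lambda}2(a'+b')$, with $\frac14\le\lambda\le\frac34$.*

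**Proof:** The matrix is symmetric, so the players agree as long as there are no ties. The *score* of a strategy is its total payoff against the opponent's past choices. Suppose that, after a common constant is added, the scores of $(a,b,c,a',b',c')$ are

$$(0,\,-6,\,-3-2L,\,-1,\,-1,\,-4) \tag{6}$$

for an integer $L\ge1$, and that the score of $o$ is at most $-1$. This holds at $t=1$ with $L=1$. The score of $o$ never increases.

After $l\le L$ repetitions of the pair $a,b$, the six scores are $(0,-6,-3-2(L-l),-1,-1,-4-6l)$, so $a$ is played. They then become $(-6,0,1-2(L-l),-1,-1,-4-6l)$, so $b$ is played if $l<L$, and $c$ is played if $l=L$. Each choice wins by at least 1.

After $c$, adding 1 to all scores gives $(-1,-1,-4,0,-6,-3-6L)$, and the score of $o$ is again at most $-1$. This is (6) with $3L$ in place of $L$ and the primed and unprimed strategies interchanged. The first six rows and columns are invariant under this interchange, and $c'$, like $c$, lowers the score of $o$ by more than 1. By induction the play is

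$$o,\quad (ab)\,ac,\quad (a'b')^3a'c',\quad (ab)^9ac,\quad (a'b')^{27}a'c',\ \dots$$

The beliefs thus approach the stated family of profiles. The value of $\lambda$ tends to $3/4$ at the ends of the unprimed blocks and to $1/4$ at the ends of the primed blocks, and moves between them in steps tending to zero. ■

## 4 Limit Sets of Sampled Fictitious Play

The preceding constructions rely on payoff differences of order $t^{-2}$ or $t^{-1}$, which a sample of size about $\sqrt t$ cannot detect. In this section $C>0$ and $\beta>1/2$ are arbitrary but fixed, and the motion is produced by the sampling error itself.

### 4.1 Embedding a Game with Arbitrary Payoffs

Let $G$ be a finite game with player set $I$, strategy sets $S^i$, and payoffs $g^i:S\to[1,2]$, where $S=\prod_iS^i$. No relation among the $g^i$ is assumed, and any finite game can be rescaled to this form.

We will construct a game $\Gamma$ in which each $i\in I$ chooses a pair $y^i=(s^i,a^i)\in S^i\times\{1,\dots,M\}$. We call $a^i$ the *label*. For a sampled fictitious play process in $\Gamma$, let $s(t)$ be the $S$-component of $y(t)$, and let $s_1,\dots,s_{k_t}$ be the $S$-components of the profiles sampled at iteration $t$. Put

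$$V_t^i(\sigma)=\frac1{k_t}\sum_{q=1}^{k_t}g^i(\sigma,s_q^{-i}),\qquad\sigma\in S^i .$$

The $s_q$ are independent draws from the beliefs associated with $s(1),\dots,s(t)$. Hence $V_t^i$ is precisely the function that player $i$ would maximize in sampled fictitious play of $G$.

**Theorem 7** *Let $G$ be as above, let $s(1)\in S$, and let $\delta\in(0,1)$. There exist a finite game $\Gamma$ with identical payoffs, whose players are those of $I$ together with auxiliary players, and an initial profile with $S$-component $s(1)$, such that the following holds under every tie-breaking rule. There is a stopping time $\zeta$ with $\mathrm P(\zeta<\infty)\le\delta$ such that, for every $t\ge1$, on the event $\{t<\zeta\}$,*

$$\mathrm P\Big(V_t^i(s^i(t+1))\ge\max_{\sigma\in S^i}V_t^i(\sigma)-\delta\ \text{ for all } i\in I\ \Big|\ \mathcal F_t\Big)\ge1-\delta. \tag{7}$$

**Proof:** The integers $M\ge2$, $J$ (even), and $R$ will be chosen in this order. For each triple $h=(i,y^i,j)$, with $i\in I$, $y^i\in S^i\times\{1,\dots,M\}$ and $1\le j\le J$, introduce a *team* of $R$ auxiliary players, called *coins*, with strategies $\pm1$. Let $\xi_h$ be the product of the strategies in team $h$, and let $H$ be the number of teams.

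Let $b^i$ be a best reply of $i$ to $s(1)$ in $G$. Fix signs $\theta_h$ such that $\theta_{(i,y^i,j)}=-1$ for all $j$ if $y^i=(b^i,2)$, and $\sum_j\theta_{(i,y^i,j)}=0$ otherwise. The common payoff is

$$u(y)=2\sum_h\xi_h+\sum_{i\in I}\sqrt{g^i(s)}\,\sum_{j=1}^J\theta_{(i,y^i,j)}\,\xi_{(i,y^i,j)}. \tag{8}$$

The coefficient of each $\xi_h$ in (8) depends only on the strategies of the players in $I$, and is at least $2-\sqrt2>0$. In the initial profile, all labels equal 1 and $\xi_h=-1$ for every $h$.

*The first iteration.* Every sampled profile is $y(1)$. Each coin strictly prefers to change its sign. If player $i\in I$ deviates from $y(1)$, the inner sums in (8) belonging to the other players remain zero. His own inner sum is $J$ if he plays $(b^i,2)$, and zero otherwise. So he plays $(b^i,2)$, and (7) holds for $t=1$.

*Replies to fair signs.* We next analyze an idealized iteration with an arbitrary sample size $k\ge1$. In it, the team products $\xi_{h,q}$ in the sampled profiles $q=1,\dots,k$ are independent fair signs, independent of the sampled strategies $y_q^i$ of the players in $I$. Condition on the latter, and fix $i\in I$. The total sampled payoff of $(\sigma,a)$, divided by $\sqrt{kJ}$, is $X_{\sigma,a}+N_\sigma$ plus a term independent of $(\sigma,a)$, where

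$$X_{\sigma,a}=\frac1{\sqrt{kJ}}\sum_{q,j}\sqrt{g^i(\sigma,s_q^{-i})}\ \theta_{(i,(\sigma,a),j)}\,\xi_{(i,(\sigma,a),j),q},$$

$$N_\sigma=\frac1{\sqrt{kJ}}\sum_{i'\ne i}\sum_{q,j}\sqrt{g^{i'}(\sigma,s_q^{-i})}\ \theta_{(i',y_q^{i'},j)}\,\xi_{(i',y_q^{i'},j),q}.$$

The variables $X_{\sigma,a}$ are independent, with mean zero and variance $V^i(\sigma)\in[1,2]$, where $V^i$ is defined as $V^i_t$ above. The variable $N_\sigma$ does not depend on the label, and has mean zero and variance at most $2|I|$.

By the Berry–Esseen theorem (Feller, 1971), the distribution function of $X_{\sigma,a}$ is uniformly within $O(J^{-1/2})$ of that of $\sqrt{V^i(\sigma)}$ times a standard normal variable. The constant does not depend on $k$ or on the conditioning. The distribution function of $\max_aX_{\sigma,a}$ is therefore within $O(MJ^{-1/2})$ of that of $\sqrt{V^i(\sigma)}$ times the maximum of $M$ independent standard normal variables. This last maximum, divided by $\sqrt{2\log M}$, tends to 1 in probability as $M\to\infty$.

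Applying Chebyshev's inequality to $N_\sigma$, we can thus choose first $M$ and then $J$, independently of $k$, so that with probability at least $1-\delta/2$,

$$\left|\frac{\max_aX_{\sigma,a}+N_\sigma}{\sqrt{2\log M}}-\sqrt{V^i(\sigma)}\right|\le\frac\delta6\qquad\text{for all } i\in I,\ \sigma\in S^i. \tag{9}$$

On the event (9), every maximizing pair $(\sigma,a)$ satisfies $\sqrt{V^i(\sigma)}\ge\max\sqrt{V^i}-\delta/3$. Since $V^i\le2$, this implies $V^i(\sigma)\ge\max V^i-\delta$.

*The coins are nearly fair.* Now $H$ is fixed. Choose an integer $R_0$ with $(R_0-1)/5\ge\beta+1$, and put $c_0=C^{-1/2}+C+1$. Choose an integer $T\ge3$ so large that

$$\frac{H(C+1)}T\le\delta,\qquad 2HR_0\sum_{t\ge T}e^{-t^{1/3}/8}\le\delta,\qquad t^{2/3}+\tfrac43c_0t^{3/4}\le t^{4/5}\ \text{ for } t\ge T. \tag{10}$$

Finally, choose $R\ge R_0$ with $(1-2/T)^{R-1}\le T^{-\beta-1}$.

Designate $R_0$ coins in each team as *monitored*. Let $Z_c(t)$ be the sum of the first $t$ choices of coin $c$, so that a sampled strategy of $c$ has mean $Z_c(t)/t$. Let $\zeta$ be the first $t\ge T$ at which $|Z_c(t)|>t^{4/5}$ for some monitored $c$.

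Suppose $2\le t<\zeta$, and consider the product of the sampled strategies of at least $R-1$ coins in one team. We claim that its conditional mean given $\mathcal F_t$ is at most

$$\mu_t=\max(t,T)^{-\beta-1}$$

in absolute value. If $t<T$, then $Z_c(2)=0$ gives $|Z_c(t)|/t\le1-2/T$ for every coin, and the claim follows from the choice of $R$. If $t\ge T$, the product includes at least $R_0-1$ monitored coins, each with mean at most $t^{-1/5}$ in absolute value, and the claim follows from the choice of $R_0$. Note that $k_t\mu_t\le(C+1)/\max(t,T)$.

A sign with mean $\mu$ is at total variation distance $|\mu|/2$ from a fair sign. Given $\mathcal F_t$, the $Hk_t$ sampled team products are independent of each other and of the sampled strategies of $I$. Their joint law is thus within $Hk_t\mu_t/2\le\delta/2$ of the idealized one. Together with (9), this proves (7) for $2\le t<\zeta$.

*The coins remain nearly fair.* The total sampled payoff of a coin $c$ for playing $z=\pm1$ is $z\sum_q\pi_qw_q$ plus a term independent of $z$. Here $\pi_q$ is the product of its teammates' strategies in the $q$th sampled profile. The weights $w_q>0$ are determined by the sampled strategies of $I$, and are independent of the $\pi_q$.

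If the $\pi_q$ were fair, the sum would be symmetric about zero. By the Littlewood–Offord inequality of Erdős (1945), it would vanish with probability at most $\binom{k_t}{\lfloor k_t/2\rfloor}2^{-k_t}\le k_t^{-1/2}$. For $2\le t<\zeta$, the actual law of $(\pi_q)$ is within $k_t\mu_t/2$ of the fair one. Consequently, however ties are broken,

$$\big|\mathrm E[Z_c(t+1)-Z_c(t)\mid\mathcal F_t]\big|\le k_t^{-1/2}+k_t\mu_t\le c_0t^{-1/4}. \tag{11}$$

Let $\tilde Z_c(t)$, $t\ge2$, be the martingale obtained by subtracting from $Z_c(t)$ the sum of the conditional means of its increments after time 2. It starts at zero and has increments bounded by 2. By Azuma's inequality, $\mathrm P(|\tilde Z_c(t)|>t^{2/3})\le2e^{-t^{1/3}/8}$. So by (10), with probability at least $1-\delta$ we have $|\tilde Z_c(t)|\le t^{2/3}$ for all $t\ge T$ and all monitored $c$.

On this event $\zeta$ cannot be finite. Indeed, if $\zeta=t$, then (11) holds at times $2,\dots,t-1$, and gives

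$$|Z_c(t)|\le t^{2/3}+\tfrac43c_0t^{3/4}\le t^{4/5}$$

for every monitored $c$, contrary to the definition of $\zeta$. Hence $\mathrm P(\zeta<\infty)\le\delta$. ■

There is no conflict with Proposition 1. When all the coins are fair, no player in (8) can change the expected payoff, so *every* choice of mixed strategies by the players of $I$ gives an equilibrium. The game $G$ is played out inside this set of equilibria.

### 4.2 Prescribing the Motion

We now choose $G$ so that the beliefs follow a given vector field. Let $Q=[-1,1]^D$. The players of $G$ will form $D$ groups of equal size, each player having the strategies $\pm1$. For a profile $s$, let $\bar s\in Q$ be the vector of the $D$ group averages. In the game $\Gamma$ of Theorem 7, put

$$x(t)=\frac1t\sum_{t'=1}^t\overline{s(t')}.$$

Thus $x(t)$ is a linear function of the beliefs $f(t)$. We call its coordinates the *group means* of $f(t)$.

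**Proposition 8** *Let $F:\mathbb R^D\to Q$ be Lipschitz, let $x_0\in Q$, and let $\varepsilon>0$. There exist a finite game with identical payoffs, having $D$ groups as above, and an initial profile such that the following holds with probability at least $1-\varepsilon$ under every tie-breaking rule. There is a sequence $\tilde x(t)$ with $\tilde x(1)=x_0$ such that, for all $t\ge1$,*

$$\|\tilde x(t)-x(t)\|\le\varepsilon,\qquad \tilde x(t+1)=\tilde x(t)+\frac{F(\tilde x(t))-\tilde x(t)+\tilde e_t}{t+1},\qquad\|\tilde e_t\|\le\varepsilon. \tag{12}$$

**Proof:** Let $\kappa$ be a Lipschitz constant of $F$, and let $\eta>0$ be small. Let each group have $L$ players, and put $\lambda_l=(2l-1)/L-1$ for $l=1,\dots,L$. The $l$th player of group $m$ receives the payoff

$$g^{m,l}(s)=\tfrac32+\tfrac14\,s^{m,l}\big(F_m(\bar s)-\lambda_l\big)\in[1,2].$$

For $L$ large we can choose $s(1)$ with $\|x(1)-x_0\|\le\eta$. Apply Theorem 7 with some $\delta\le\eta$.

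At iteration $t$, put

$$\rho_t=\kappa\Big(\frac2L+\frac1{k_t}\sum_q\|\bar s_q-x(t)\|\Big).$$

Each coordinate of $\bar s_q$ is an average of $L$ conditionally independent signs, and $\bar s_q$ has conditional mean $x(t)$. Hence $\mathrm E[\rho_t\mid\mathcal F_t]\le\kappa(2/L+\sqrt{D/L})$. One player changes $\bar s$ by at most $2/L$, so

$$\Big|V_t^{m,l}(+1)-V_t^{m,l}(-1)-\tfrac12\big(F_m(x(t))-\lambda_l\big)\Big|\le\tfrac12\rho_t .$$

On the event in (7), player $(m,l)$ therefore plays the sign of $F_m(x(t))-\lambda_l$, unless $|F_m(x(t))-\lambda_l|\le\rho_t+2\delta$. The exceptional players make up a fraction at most $\rho_t+2\delta+1/L$ of the group. The average of these signs over all $l$ is within $2/L$ of $F_m(x(t))$. So on that event each coordinate of

$$e_t=\overline{s(t+1)}-F(x(t))$$

is at most $2\rho_t+4\delta+4/L$ in absolute value, and it is always at most 2. Taking $L$ large and $\delta$ small, we obtain $\mathrm E[\|e_t\|\mid\mathcal F_t]\le\eta$ on $\{t<\zeta\}$.

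Write $e_t\mathbf 1_{\{t<\zeta\}}=e_t'+e_t''$, where $e_t'$ is the conditional mean given $\mathcal F_t$. Then $\|e_t'\|\le\eta$ and $\mathrm E\|e_t''\|^2\le2\sqrt D\,\eta$. Put

$$W(t)=x(1)-x_0+\sum_{t'<t}\frac{e_{t'}''}{t'+1}.$$

By Doob's maximal inequality, $\sup_t\|W(t)\|\le\eta+\eta^{1/3}$ with probability at least $1-2\sqrt D\,\eta^{1/3}$.

Suppose that this bound holds and that $\zeta=\infty$. Since

$$x(t+1)=x(t)+\frac{F(x(t))-x(t)+e_t}{t+1},$$

the sequence $\tilde x(t)=x(t)-W(t)$ satisfies the recursion in (12) with

$$\tilde e_t=e_t'+F(x(t))-F(\tilde x(t))-W(t),\qquad\|\tilde e_t\|\le\eta+(\kappa+1)(\eta+\eta^{1/3}).$$

The proposition follows by taking $\eta$ small enough. ■

The recursion (12) is a perturbed Euler scheme for $\dot x=F(x)-x$ on the time scale $\log t$. To obtain a prescribed limit set, we let two coordinates rotate slowly and serve as a clock for the others.

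**Theorem 9** *Let $C>0$, $\beta>1/2$ and $\varepsilon\in(0,1)$, and let $A\subset[-1,1]^d$ be a continuum. There exist a finite game with identical payoffs, with $d$ designated groups of players, and an initial profile such that the following holds with probability at least $1-\varepsilon$ under every tie-breaking rule. For sampled fictitious play with sample sizes $\lceil Ct^\beta\rceil$, the set of limit points of the vector of $d$ group means is within Hausdorff distance $\varepsilon$ of $A$.*

**Proof:** Since $A$ is compact and connected, there is a closed chain of points of $A$, with arbitrarily short steps, that passes arbitrarily close to every point of $A$. Joining its points by segments gives a Lipschitz map $\psi:\mathbb R/2\pi\mathbb Z\to[-1,1]^d$ whose image is within Hausdorff distance $\varepsilon/4$ of $A$. Let $\kappa\ge1$ be a Lipschitz constant of $\psi$, and put $\alpha=\varepsilon/(16\kappa)$ and $\varepsilon'=\alpha/8$.

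Take $D=d+2$, and write the points of $\mathbb R^D$ as $(v,z)\in\mathbb R^d\times\mathbb C$. Define

$$F(v,z)=\min(1,4|z|)\left(\psi(\arg z),\ \frac{e^{\mathrm i\alpha}z}{2|z|}\right),\qquad F(v,0)=0 .$$

This map is Lipschitz and takes values in $Q$. Apply Proposition 8 with $x_0=(0,1/2)$ and accuracy $\varepsilon'$. On the event given there, write $\tilde x(t)=(v_t,z_t)$ and $\varphi_t=\arg z_t$, and let $\gamma_t=1/(t+1)$.

Suppose $\frac14\le|z_t|\le1$, as is true for $t=1$. By (12),

$$e^{-\mathrm i\varphi_t}z_{t+1}=(1-\gamma_t)|z_t|+\gamma_t\big(\tfrac12e^{\mathrm i\alpha}+w_t\big),\qquad|w_t|\le\alpha/8 .$$

Since $\alpha\le1/16$, this number has modulus at most 1, real part at least $1/4$, and imaginary part between $\gamma_t\alpha/4$ and $\gamma_t\alpha$. By induction, $\frac14\le|z_t|\le1$ for all $t$, and the arguments can be chosen so that

$$\arctan(\gamma_t\alpha/4)\le\varphi_{t+1}-\varphi_t\le4\gamma_t\alpha. \tag{13}$$

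Thus $\varphi_t$ increases to infinity in steps tending to zero, and the set of limit points of $\psi(\varphi_t)$ is the whole image of $\psi$.

Put $d_t=\|v_t-\psi(\varphi_t)\|$. From (12) and (13),

$$d_{t+1}\le(1-\gamma_t)d_t+\gamma_t(\varepsilon'+4\kappa\alpha),$$

so $\limsup_td_t\le\varepsilon'+4\kappa\alpha\le\varepsilon/2$. Finally, the vector of the first $d$ group means is within $\varepsilon'\le\varepsilon/4$ of $v_t$. Adding the three errors $\varepsilon/4$, $\varepsilon/2$ and $\varepsilon/4$ proves the theorem. ■

In particular, take $A$ to be a circle and $\varepsilon$ small. For each choice of $C>0$ and $\beta>1/2$, we obtain a game and an initial profile for which the beliefs fail to converge with probability as close to 1 as desired, whatever tie-breaking rule is used.

## 5 Conclusions

In this paper we showed that the connectedness result of Lambert, Epelman and Smith is the only general restriction, up to affine equivalence, on the limit set of fictitious play with identical payoffs. Three players suffice, no ties are needed, and the conclusion carries over with high probability to sampled fictitious play when $\beta>4$ and $C$ is large. For all $C>0$ and $\beta>1/2$, we showed that sampling errors can make the players approximately play a game with unrelated payoffs, and thereby approximate any continuum by the limit set of group means.

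These results bear on the choice of a stopping rule when the objective is a black box that may be degenerate. In the games of Theorem 5, equation (5) implies $\|f(2t)-f(t)\|\to0$. A rule that stops when the beliefs have barely changed during the second half of the run will therefore always stop, although the beliefs keep returning arbitrarily close to every point of $\Phi(A)$.

We leave two questions open. We do not know whether Theorem 5 holds with two players. We also do not know whether every continuum occurs exactly, and not only approximately, when $1/2<\beta\le4$.

## Appendix

### Proof of Lemma 2

Fix a point of $A$. For each $l\ge1$, compactness and connectedness give a finite chain in $A$ that begins and ends at this point, has steps shorter than $1/l$, and passes within $1/l$ of every point of $A$. Concatenating the chains gives a sequence $z_0,z_1,\dots$ in $A$ whose set of limit points is $A$, and for which $\|z_{l+1}-z_l\|\to0$.

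Put $z(j)=z_l$ for $2^l\le j<2^{l+1}$. For any fixed $m$, and $j$ in this range with $l\ge m$, all but a fraction $2^{-m}$ of the terms $z(1),\dots,z(j)$ are among $z_{l-m},\dots,z_l$. Letting first $j$ and then $m$ tend to infinity shows that

$$\frac1j\sum_{j'\le j}z(j')-z(j)\to0 .$$

These averages therefore also have $A$ as their set of limit points.

Now let $a_j$ be an index of a largest coordinate of $\sum_{j'\le j}z(j')-p(j-1)$, where $p(0)=0$. The coordinates of this vector sum to 1, so the chosen one is positive. By induction, all coordinates of $\sum_{j'\le j}z(j')-p(j)$ exceed $-1$. Since they sum to zero, they are bounded by $d$ in absolute value. Dividing by $j$ completes the proof. ■

### Proof of Lemma 3

Suppose that the two processes agree through iteration $t$. Fix a player and a strategy other than his exact best reply. On one sampled profile, the payoff of the best reply minus the payoff of this strategy lies in $[-2U,2U]$ and has mean at least $\eta t^{-\gamma}$. By Hoeffding's inequality, the sum of $k_t$ independent such differences is nonpositive with probability at most $\exp(-k_t\eta^2t^{-2\gamma}/(8U^2))$. Summing over strategies and iterations gives the stated bound. The last assertion follows by dominated convergence. ■

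## References

Andrade, G. P., R. Frongillo and G. Piliouras. 2022. No-regret learning in games is Turing complete. arXiv:2202.11871.

Bolte, J., C. W. Combettes and E. Pauwels. 2022. The iterates of the Frank–Wolfe algorithm may not converge. arXiv:2202.08711.

Brown, G. W. 1951. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*. Wiley, New York.

Erdős, P. 1945. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51**, 898–902.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Foster, D. P., and H. P. Young. 1998. On the nonconvergence of fictitious play in coordination games. *Games and Economic Behavior* **25**, 79–96.

Fudenberg, D., and D. M. Kreps. 1993. Learning mixed equilibria. *Games and Economic Behavior* **5**, 320–367.

Hellouin de Menibus, B., and M. Sablik. 2018. Characterization of sets of limit measures of a cellular automaton iterated on a random configuration. *Ergodic Theory and Dynamical Systems* **38**, 601–650.

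Lambert, T. J., M. A. Epelman and R. L. Smith. 2005. A fictitious play approach to large-scale optimization. *Operations Research* **53**, 477–489.

Monderer, D., and L. S. Shapley. 1996. Fictitious play property for games with identical interests. *Journal of Economic Theory* **68**, 258–265.

Moon, J. 2026. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544.

Orponen, P. 1996. The computational power of discrete Hopfield nets with hidden units. *Neural Computation* **8**, 403–415.

Osawa, M. 2026. Sampling logit equilibrium and endogenous payoff distortion. arXiv:2603.09539.

Robinson, J. 1951. An iterative method of solving a game. *Ann. Math.* **54**, 296–301.

Shapley, L. S. 1964. Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press, Princeton, NJ, 1–28.

Swenson, B., R. Murray and S. Kar. 2020. Regular potential games. *Games and Economic Behavior* **124**, 432–453.

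Volkmann, B. 1958. Über Hausdorffsche Dimensionen von Mengen, die durch Zifferneigenschaften charakterisiert sind. VI. *Math. Z.* **68**, 439–449.

Welling, M. 2009. Herding dynamical weights to learn. In *Proceedings of the 26th International Conference on Machine Learning*, 1121–1128.
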